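# Infinite-Dimensional Structured Bandits: Minimax Regret, Exploration and Analytic Continuation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Greedy algorithms attain minimax regret in many finite-dimensional bandits with diverse contexts. We determine how much exploration is needed when the reward lies in the reproducing kernel Hilbert space of an isotropic kernel with decreasing spectral density, and the contexts have bounded densities. For an analytic kernel, consider all policies that depart from greedy kernel ridge regression in at most $N$ of $T$ rounds. Their minimax regret is $T\min\{\rho_T,N^{-1/2}\}$ up to logarithmic factors, where $\rho_T$ is a modulus of analytic continuation. With no exploration, the regret has the minimax exponent $1/2$ if and only if the kernel is entire. It is polynomially sublinear if and only if the kernel is analytic, and it can be made sublinear if and only if the logarithmic integral of the spectral density diverges. For rational quadratic kernels on an interval, the regret exponent is given by an explicit harmonic measure. The same modulus gives the optimal length of confidence intervals for rewards of actions that were never played.

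## 1 Introduction

A bandit algorithm explores when it takes an action that its own estimate ranks below another. The cost falls on the current patient or customer, so it matters to know when exploration can be dispensed with. Li, Chen, Cai and Jordan (2020) ask whether it is needed for minimax regret in *structured* bandits, where one action carries information about others. They propose a sufficient condition for sparse parametric models, *uniform informativeness*: whichever actions are taken, the data constrain every relevant direction of the parameter.

Many applications use Gaussian process or kernel models instead. Their feature space is infinite-dimensional, and no design has a covariance bounded below. The known examples suggest that greedy algorithms need a parametric model to succeed (Slivkins, Xu and Zuo, 2025).

In this paper we show that the dividing line is unique continuation. If the contexts have bounded densities, any policy observes the reward function on a set of positive volume. What this reveals about the rest of the function determines how much exploration is needed. Standard kernels behave very differently:

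| Kernel | Worst-case regret without exploration |
|---|---|
| Matérn, any smoothness | $\Theta(T)$ |
| Spectral density of order $e^{-r/\log r}$ | $o(T)$, but not $O(T^{1-c})$ for any $c>0$ |
| Rational quadratic, on an interval | $T^{1-\theta/2+o(1)}$, with an explicit $\theta\in(0,1)$ |
| Squared exponential | $\sqrt T\exp\{\Theta(\log T/\log\log T)\}$ |

With unrestricted exploration, the last two have regret $\sqrt T$ up to logarithms.

Our contributions are threefold. First, for analytic kernels we find the minimax regret under every exploration budget. Exploration gains nothing beyond logarithms until the budget reaches $\rho_T^{-2}$. Second, we give necessary and sufficient conditions for each regime in the table. In particular, the greedy algorithm attains the minimax exponent for the squared exponential kernel, with no eigenvalue, symmetry or margin condition. Third, for analytic kernels we show that its worst-case regret per round equals, up to logarithms, the minimax length of a confidence interval for an unplayed action.

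### 1.1 Related works

Exploration-free algorithms have been analyzed for linear and generalized linear models with diverse or perturbed contexts by Qiang and Bayati (2016), Kannan et al. (2018), Bastani, Bayati and Khosravi (2021) and Kim and Oh (2024). Sparse versions appear in Li et al. (2020) and Oh, Iyengar and Zeevi (2021). These analyses rest on a minimum or restricted eigenvalue. Slivkins, Xu and Zuo (2025) characterize sublinear greedy regret for finite reward classes, give a partial characterization for infinite ones, and show that greedy typically fails for Lipschitz rewards. Our lower bound is a quantitative relative of their "decoy" instances.

Kernel bandits with deliberate exploration are studied by Srinivas et al. (2010), Valko et al. (2013) and Chowdhury and Gopalan (2017). We use the confidence bound of Abbasi-Yadkori (2012), the growing ridge parameter of Whitehouse, Wu and Ramdas (2023), and the finite-dimensional splitting of Vakili, Khezeli and Picheny (2021). Our context model is a version of the smoothed adversary of Haghtalab, Roughgarden and Shetty (2021).

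The analytic tools are classical: the theorems of Beurling and Ingham (see Koosis, 1988), and the Remez inequality with its reduction to rays (Brudnyi and Ganzburg, 1973). Fractional rates of extrapolation are studied by Demanet and Townsend (2019) and Trefethen (2020), and moduli for linear functionals by Donoho (1994). Vazquez and Bect (2010) observed that exact extrapolation obstructs their convergence proof for expected improvement. Here it is the resource that replaces exploration. To our knowledge, neither the regret under an exploration budget nor the thresholds above were previously known.

## 2 Stochastic Structured Bandits

Let $\mathcal X=[0,1]^m$ with $m$ fixed, and write $|E|$ for volume. Let $\mathcal H$ be the reproducing kernel Hilbert space of a kernel $k$ on $\mathbb R^m$, with norm $\|\cdot\|$ and feature map $\phi(x)=k(\cdot,x)$.

In round $t$ the agent sees a nonempty set $X_t\subset\mathcal X$ of at most $K$ contexts, where $K\ge2$. It chooses $x_t\in X_t$ and observes
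$$y_t=f(x_t)+\varepsilon_t=\langle f,\phi(x_t)\rangle+\varepsilon_t .$$
This is the shared-parameter contextual bandit of Li et al. (2020) with infinitely many features. Let $\mathcal F_t$ be the history through round $t$. The expected regret is
$$\mathrm{Reg}(T)=\mathbb E\sum_{t\le T}\Big\{\max_{x\in X_t}f(x)-f(x_t)\Big\}.$$

### 2.1 A measure of informativeness

Fix $v\in(0,1)$. Let $\mathcal M_v$ be the set of probability measures on $\mathcal X$ with density at most $1/v$.

**Definition 2.1 (Extrapolation modulus).** For $n\ge0$, let
$$\rho_n(\mu,x)=\sup\Big\{g(x):\ \|g\|^2+n\int g^2d\mu\le1\Big\},\qquad \rho_n=\sup_{\mu\in\mathcal M_v,\ x\in\mathcal X}\rho_n(\mu,x).$$

Thus $\rho_n$ is the largest change in a reward that $n$ observations from a spread-out design can fail to detect. In a finite-dimensional model, a uniform lower bound on the design covariance gives $\rho_n=O(n^{-1/2})$. This rate fails for every kernel considered below.

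## 3 An exploration-free algorithm

**Algorithm 1 (Greedy kernel ridge regression).** Given $\lambda\ge1$, for $t=1,\dots,T$:

1. Compute $\hat f_{t-1}=\arg\min_{g\in\mathcal H}\sum_{i<t}\{y_i-g(x_i)\}^2+\lambda\|g\|^2$.
2. Play a maximizer of $\hat f_{t-1}$ over $X_t$.

Every policy maximizes some score, so exploration must be measured against a specified estimate. For an arbitrary, possibly randomized policy, call round $t$ *exploratory* if $x_t$ does not maximize $\hat f_{t-1}$ over $X_t$. A policy has *budget $N$* if it never has more than $N$ exploratory rounds.

## 4 Regret analysis

**Condition 4.1 (Rewards).** $\|f\|\le1$, and $\varepsilon_t\sim\mathcal N(0,\sigma^2)$ is independent of $(\mathcal F_{t-1},X_t,x_t)$, with $\sigma>0$.

**Condition 4.2 (Smoothed contexts).** For every Borel set $E$,
$$\mathbb P(X_t\cap E\ne\emptyset\mid\mathcal F_{t-1})\le|E|/v.$$

This holds if each of $K$ arms has conditional density at most $1/(Kv)$. The arms may be dependent, and their law may react to the past. Whichever arm is played, the conditional law of $x_t$ lies in $\mathcal M_v$.

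**Condition 4.3 (Isotropic kernel).** $k(x,x')=\int e^{i\langle\omega,x-x'\rangle}S(|\omega|)\,d\omega$ and $k(x,x)=1$. The function $S$ is nonincreasing, and $S(r)=O(r^{-m-\epsilon})$ as $r\to\infty$ for some $\epsilon>0$.

The results depend on two numbers:
$$a=\liminf_{r\to\infty}\frac{\log(1/S(r))}{2r},\qquad \mathcal I=\int_1^\infty\frac{\log(1/S(r))}{r^2}\,dr.$$
The kernel is real analytic exactly when $a>0$, and entire exactly when $a=\infty$. If $a>0$, then $\mathcal I=\infty$.

Define the effective dimension
$$d_T=\inf_{W}\Big\{\dim W+T\sup_{x\in\mathcal X}\operatorname{dist}(\phi(x),W)^2\Big\},$$
where $W$ ranges over subspaces of $\mathcal H$. Throughout, Conditions 4.1–4.3 hold and
$$1\le\lambda\le d_T\log T.$$
Constants $c,C>0$ depend only on $k,m,v,\sigma$ unless otherwise indicated, and $T$ is sufficiently large.

Let $R_T(N)$ be the infimum, over policies with budget $N$, of the supremum of $\mathrm{Reg}(T)$ over all such rewards and context processes. Thus $R_T(0)$ is the worst-case regret of Algorithm 1. Our bounds on it hold for every tie-breaking rule.

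**Theorem 4.1 (Regret under an exploration budget).** *If $a>0$, then for all $0\le N\le T$,*
$$(\log T)^{-C}\ \le\ \frac{R_T(N)}{T\min\{\rho_T,\,N^{-1/2}\}}\ \le\ (\log T)^{C}.$$

Up to logarithms, the greedy regret is therefore $T\rho_T$, and the unrestricted minimax regret is $\sqrt T$.

### 4.1 Corollary for rational quadratic kernels

Let $\theta(a,v)$ be the harmonic measure of the slit $[0,v]$, seen from the point $1$, in the domain $\{|\operatorname{Im}z|<a\}\setminus[0,v]$. Explicitly,
$$\theta(a,v)=\frac{\int_1^\infty J(x)\,dx}{\int_v^\infty J(x)\,dx},\qquad J(x)=\Big\{\sinh\frac{\pi x}{2a}\,\sinh\frac{\pi(x-v)}{2a}\Big\}^{-1/2}.\tag{1}$$

**Corollary 4.1.** *Suppose that $\log(1/S(r))/(2r)\to a\in(0,\infty)$. Then*
$$T^{-\theta(a,v)/2-o(1)}\le\rho_T\le T^{-\theta(a/\sqrt m,\,v/m)/2+o(1)}.$$
*For $m=1$, $\theta=\theta(a,v)$ and $\gamma\in[0,1]$,*
$$R_T(0)=T^{1-\theta/2+o(1)},\qquad R_T(\lfloor T^\gamma\rfloor)=T^{1-\max\{\theta,\gamma\}/2+o(1)}.$$

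The kernel $(1+|x-x'|^2/s^2)^{-\nu}$ satisfies the hypothesis with $a=s/2$. For $m=s=1$ and $v=1/2$, the greedy exponent is about $0.93$. Reaching the exponent $1/2$ requires a budget of $T^{1-o(1)}$ exploratory rounds.

### 4.2 Corollaries for entire kernels

Let $\chi(v)=(1+\sqrt{1-v})^2/v$.

**Corollary 4.2.** *For $k(x,x')=\exp\{-|x-x'|^2/(2s^2)\}$,*
$$\log\chi(v)-o(1)\le\frac{\log\log T}{\log T}\,\log\frac{R_T(0)}{\sqrt T}\le\log\chi(v/m)+o(1).$$
*The two bounds agree when $m=1$.*

**Corollary 4.3 (Margin condition).** *Suppose that $a>0$ and that, for all $u>0$,*
$$\mathbb P\big(0<f(x)-f(x')\le u\text{ for some }x,x'\in X_t\mid\mathcal F_{t-1}\big)\le C_0u.$$
*Then Algorithm 1 has regret at most $(1+C_0)T\rho_T^2(\log T)^C$. This is $T^{o(1)}$ for every entire kernel.*

### 4.3 Minimax optimality

**Theorem 4.2 (When exploration is needed).**

1. *If $\mathcal I<\infty$, then $R_T(0)\ge cT$. If $\mathcal I=\infty$ and $\lambda=d_T\log T$, then $R_T(0)=o(T)$.*
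2. *$R_T(0)=O(T^{1-c})$ for some $c>0$ if and only if $k$ is analytic.*
3. *$R_T(0)=T^{1/2+o(1)}$ if and only if $k$ is entire.*
4. *For every analytic kernel, $R_T(0)\ge\sqrt T\exp(c\log T/\log\log T)$.*

The thresholds do not depend on $v$ or $\sigma$. By parts 2 and 4, Algorithm 1 never has worst-case regret within a polylogarithmic factor of $\sqrt T$.

## 5 Online Inference

Let $V_t=\lambda I+\sum_{i\le t}\phi(x_i)\otimes\phi(x_i)$, and write $\|\psi\|_A^2=\langle\psi,A\psi\rangle$. For a fixed $\alpha\in(0,1/4]$, consider the standard band
$$\hat f_t(x)\pm\Big\{\sqrt\lambda+\sigma\sqrt{\log\det(V_t/\lambda)+2\log(1/\alpha)}\Big\}\|\phi(x)\|_{V_t^{-1}}.\tag{2}$$
Under any policy, with probability at least $1-\alpha$, it contains $f(x)$ for all $t$ and $x$ (Abbasi-Yadkori, 2012; Whitehouse et al., 2023). We show that it shrinks at the optimal rate even in regions the policy never visits.

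**Theorem 5.1.** *Let $a>0$. Under every policy, with probability at least $1-1/T$, the band (2) at time $T$ has width at most $\rho_T(\log T)^C$ on all of $\mathcal X$. Conversely, there are a point $x_0$ and a context process for which every interval for $f(x_0)$, with coverage $1-\alpha$ over $\|f\|\le1$, has expected length at least $c\rho_T$ at $f=0$.*

## 6 Summary

For kernel bandits with smoothed contexts, the need for exploration is governed by the stability of analytic continuation. Three limits of the results should be noted. Exploration is measured against kernel ridge regression. The lower bounds use contexts that are independent across rounds but whose law changes over time, and the rates under identically distributed contexts may be smaller. Finally, Theorems 4.1 and 4.2 hold in every fixed dimension, but the explicit constants in Corollaries 4.1 and 4.2 match only for $m=1$.

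## 7 Proof

Write $L=\log T$ and $\Sigma_\mu=\int\phi\otimes\phi\,d\mu$. Then
$$\rho_n(\mu,x)=\|\phi(x)\|_{(I+n\Sigma_\mu)^{-1}}\ge(1+n)^{-1/2}.$$
The function $\rho_n$ is nonincreasing in $n$, and $n\rho_n^2$ is nondecreasing. Elements of $\mathcal H$ have the form $g(x)=\int e^{i\langle\omega,x\rangle}\hat g(\omega)\,d\omega$ with $\|g\|^2=\int|\hat g|^2/S$. Since the spectral measure has a density, $k(x,x')<1$ for $x\ne x'$. Let $e_1=(1,0,\dots,0)$ and $A=[0,v]\times[0,1]^{m-1}$.

**Lemma 7.1.** *(a) For some $b\in(0,1]$, $\|\phi(x)-\phi(x')\|\le C|x-x'|^b$. Moreover, $1\le d_T\le CT^{1-c}$ and*
$$\log\det(V_T/\lambda)\le\Gamma:=d_T\log(1+T),\qquad\int\rho_T(\mu,x)^2\,d\mu(x)\le d_T/T.\tag{3}$$

*(b) If $0<a'<a$, every $g\in\mathcal H$ extends holomorphically to $\{|\operatorname{Im}z|<a'\}\subset\mathbb C^m$, where $|g|\le C_{a'}\|g\|$. If $a>0$, then $d_T\le CL^m$, and for $\|g\|\le1$ and $x,x'\in\mathcal X$,*
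$$|g(x)-g(x')|\le CL^2|x-x'|\Big(\sup_{\mathcal X}|g|+1/T\Big)+2/T.\tag{4}$$

*Proof.* (a) The Hölder bound holds because $\int|\omega|^{2b}S<\infty$ for small $b$. Spanning $W$ by the features of a grid gives $d_T\le CT^{m/(m+2b)}$.

Let $W$ have dimension $D$, and put $\delta=\sup_x\operatorname{dist}(\phi(x),W)^2$. The Gram matrix of $T$ features is the sum of two positive semidefinite matrices, one of rank at most $D$ and one of trace at most $T\delta$. Hence $\log\det(V_T/\lambda)\le D\log(1+T)+T\delta$. Similarly, the eigenvalues of $\Sigma_\mu$ after the first $D$ sum to at most $\delta$. So $\operatorname{tr}\{\Sigma_\mu(I+T\Sigma_\mu)^{-1}\}\le D/T+\delta$. This proves (3).

(b) The extension follows from Cauchy–Schwarz and $\int e^{2a'|\omega|}S<\infty$. The tube contains a product of Bernstein ellipses. Therefore the Chebyshev series of $g$, truncated at degree $q=\lceil CL\rceil$ in each variable, has error at most $\|g\|/T$ on $\mathcal X$.

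Let $W$ be spanned by the representers of the retained coefficients. If $g\perp W$, then $|g|\le\|g\|/T$ on $\mathcal X$. This gives $d_T\le CL^m$. Markov's polynomial inequality $\sup|\partial_ip|\le2q^2\sup|p|$ gives (4). □

**Lemma 7.2.** *If $\mathcal I=\infty$, then $\rho_n\to0$.*

*Proof.* We use Beurling's theorem (Koosis, 1988, Section VII.B). It states that a finite complex measure $\nu$ on $\mathbb R$ is zero if
$$\int_1^\infty r^{-2}\log|\nu|([r,\infty))\,dr=-\infty$$
and its Fourier transform vanishes on a set of positive measure.

Suppose the lemma fails. Then there are $g_n$ and $\mu_n\in\mathcal M_v$ with $\|g_n\|\le1$, $\int g_n^2d\mu_n\le1/n$ and $\sup_{\mathcal X}|g_n|$ bounded away from zero. A subsequence converges weakly in $\mathcal H$, and uniformly on $\mathcal X$, to some $g$ with $g(x)\ne0$ at a point $x\in\mathcal X$.

For every $\eta>0$, $\mu_n(|g|\le\eta)\to1$, so $|\{|g|\le\eta\}\cap\mathcal X|\ge v$. Thus $g$ vanishes on a set of volume at least $v$. By polar coordinates, some line through $x$ meets this set in positive length.

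The restriction of $g$ to this line is the Fourier transform of a measure $\nu$ satisfying, for $r\ge1$,
$$|\nu|([r,\infty))^2\le\int_{|\omega|\ge r}S\le S(r)^c\int_{|\omega|\ge1}S^{1-c}\le CS(r)^c,$$
where $c$ is small. Beurling's theorem gives $g(x)=0$, a contradiction. □

**Lemma 7.3.** *Under any policy, let $\mu_t\in\mathcal M_v$ be the average of the conditional laws of $x_1,\dots,x_t$. With probability at least $1-1/T$, for all $t\le T$,*
$$\lambda I+t\Sigma_{\mu_t}\preceq C(1+L/\lambda)V_t,\qquad I+\frac{t}{\lambda L}\Sigma_{\mu_t}\preceq\frac C\lambda V_t.\tag{5}$$

*Proof.* Round contexts to a grid so that the rounded features satisfy $\|\tilde\phi-\phi\|^2\le1/T$. They span a space of dimension $D\le T^C$. Put $M_i=\tilde\phi(x_i)\otimes\tilde\phi(x_i)$ and $\bar M_i=\mathbb E[M_i\mid\mathcal F_{i-1}]$. Since $0\preceq M_i\preceq I$,
$$\log\mathbb E[e^{-M_i}\mid\mathcal F_{i-1}]\preceq-\bar M_i/2.$$
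Lieb's inequality in the form $\mathbb E\operatorname{tr}e^{H+Z}\le\operatorname{tr}\exp(H+\log\mathbb Ee^Z)$ (Tropp, 2011) shows that $\operatorname{tr}\exp\sum_{i\le t}(\bar M_i/2-M_i)$ is a supermartingale starting at $D$. By Ville's inequality, with probability at least $1-1/T$,
$$\sum_{i\le t}\bar M_i\preceq2\sum_{i\le t}M_i+2\log(DT)I\quad\text{for all }t.$$
Undoing the rounding gives $t\Sigma_{\mu_t}\preceq C(V_t-\lambda I+LI)$, which implies (5). □

Put $\beta=\sqrt\lambda+\sigma\sqrt{\Gamma+2L}$. Combine (2), taken with $\alpha=1/T$, with (3) and (5). With probability at least $1-2/T$, for all $t\le T$ and $x\in\mathcal X$,
$$|\hat f_t(x)-f(x)|\le\beta\|\phi(x)\|_{V_t^{-1}}\le \delta_t:=C(1+d_TL/\lambda)\rho_{t/\lambda}.\tag{6}$$
On this event a greedy round loses at most $2\delta_{t-1}$. Since $\rho_{t/\lambda}\le\sqrt{T/t}\,\rho_{T/\lambda}$, Algorithm 1 satisfies
$$\mathrm{Reg}(T)\le C(1+d_TL/\lambda)\,T\rho_{T/\lambda}.\tag{7}$$

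For the lower bounds we need the ridge estimate computed from design points $u_i$ that are independent of the noise. With $V_t$ formed from these points, it equals
$$\tilde f_t=f-\lambda V_t^{-1}f+\zeta_t,\qquad\zeta_t=V_t^{-1}\sum_{i\le t}\phi(u_i)\varepsilon_i.\tag{8}$$
Given the design, $\zeta$ is a centered Gaussian process. For $s\le t$,
$$\operatorname{Var}\langle\zeta_t,\psi\rangle\le\sigma^2\|\psi\|^2_{V_t^{-1}},\qquad\operatorname{Var}\langle\zeta_t-\zeta_s,\psi\rangle\le\sigma^2\big(\|\psi\|_{V_s^{-1}}^2-\|\psi\|_{V_t^{-1}}^2\big).\tag{9}$$
Indeed, direct expansion shows that the right sides exceed the left sides by $\sigma^2\lambda\|V_t^{-1}\psi\|^2$ and $\sigma^2\lambda\|(V_s^{-1}-V_t^{-1})\psi\|^2$, respectively.

The next lemma is the main step. It shows that an error of extrapolation persists despite both the noise in the estimate and a limited amount of exploration.

**Lemma 7.4.** *Suppose $\mathcal I=\infty$. Let $\mu\in\mathcal M_v$, write $\|\cdot\|_*=\|\cdot\|_{(I+T\Sigma_\mu)^{-1}}$, and let*
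$$\rho=\max_{x\in\mathcal X}\rho_T(\mu,x)=\rho_T(\mu,x_0).$$
*Let $B\subset\mathcal X$ be a cube of side at most $1/L$ containing $x_0$. Assume*
$$\sup_{x\in B}\|\phi(x)-\phi(x_0)\|_*\le\rho L^{-3/2},\qquad\rho^2|B|\ge L^3d_T/T,\qquad N\rho^2\le L^{-3}.\tag{10}$$
*Then $R_T(N)\ge cT\rho|B|/L^3$.*

*Proof.* All $o(\cdot)$ terms below are uniform over the objects in the statement and over policies.

*Step 1: a quiet window.* Draw $u_1,\dots,u_T$ independently from $\mu$, and form $V_t$ from them. By (5), with probability $1-o(1)$,
$$\|\psi\|_{V_t^{-1}}^2\le C_1L\|\psi\|_*^2\quad\text{for all }\psi\text{ and }T/2\le t\le T.\tag{11}$$
Place $\lceil L^3\rceil$ consecutive windows, each of length at least $cT/L^3$, in $[T/2,T]$. The sequence $\min\{\|\phi(x_0)\|_{V_t^{-1}}^2,C_1L\rho^2\}$ is nonincreasing. Hence its expected decrease over some deterministic window $(t_0,t_1]$ is at most $C_1\rho^2/L^2$. By Markov's inequality and (11), with probability $1-o(1)$,
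$$\|\phi(x_0)\|^2_{V_{t_0}^{-1}}-\|\phi(x_0)\|^2_{V_{t_1}^{-1}}\le\rho^2L^{-3/2}.\tag{12}$$

*Step 2: the environment.* Choose a constant $r_0$ such that balls of radius $r_0$ have volume at most $v/4$. Put
$$U=\{u:\ |u-x_0|\ge r_0,\ \|\phi(u)\|_*^2\le4d_T/T\}.$$
By (3), $\mu(U)\ge1/2$. By (10), $\|\phi(u)\|_*\le2\rho L^{-3/2}$ on $U$.

Since $\|\phi\|_*\ge\rho/2$ on $B$, (3) and (10) also give $\mu(B)\le4|B|/L^3$. So the set $B'\subset B$ on which $\mu$ has density at most $1/(2v)$ satisfies $|B'|\ge|B|/2$.

Draw independent points $u_t'$ uniformly from $B'$. The set $X_t$ always contains $u_t$. If $t\in(t_0,t_1]$ and $u_t\in U$, then with probability $|B'|/(2v)$ it also contains $u'_t$. Call such a round an *offer*. Condition 4.2 holds, because
$$\mu(E)+|E\cap B'|/(2v)\le|E|/v.$$
The number of offers is binomial with mean $M\ge cT|B|/L^3\ge c/\rho^2$. Thus $N=o(M)$, and $M\to\infty$ by Lemma 7.2.

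Let $g$ attain $\rho_T(\mu,x_0)$, so that $|\langle g,\psi\rangle|\le\|\psi\|_*$ for all $\psi$. Put
$$\eta=\min\{\sigma/10,1/2\},\qquad f_0=-\tfrac14\eta\rho\,\phi(x_0),\qquad f_1=f_0+\eta g.$$
Both functions have norm at most one. We have $g=\rho+o(\rho)$ on $B$ and $g=o(\rho)$ on $U$. Also, $k(\cdot,x_0)=1-o(1)$ on $B$ and $k(\cdot,x_0)\le1-c$ on $U$. Hence, for $x\in B$ and $u\in U$,
$$f_0(x)-f_0(u)\le-c_2\rho,\qquad f_1(x)-f_1(u)\ge\eta\rho/3.\tag{13}$$

*Step 3: the estimate when no offer is accepted.* Take $f=f_0$, and define $\tilde f_t$ by (8). By (5) and Lemma 7.2, for $t\ge T/2$ its bias is at most
$$C\|f_0\|\rho_{T/(2\lambda L)}=o(\rho)$$
uniformly on $\mathcal X$. At an offer in round $t+1$, write
$$\zeta_t(u'_{t+1})-\zeta_t(u_{t+1})=\zeta_{t_0}(x_0)+\{\zeta_t(x_0)-\zeta_{t_0}(x_0)\}+\{\zeta_t(u'_{t+1})-\zeta_t(x_0)\}-\zeta_t(u_{t+1}).$$
Condition on all contexts. By (9)–(12), each of the last three terms is Gaussian with variance $O(\rho^2L^{-3/2})$. A union bound shows that, with probability $1-o(1)$, they are $O(\rho L^{-1/4})$ at all offers. The first term is nonpositive with probability at least $1/2$. Thus, with probability at least $1/2-o(1)$,
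$$\tilde f_{t-1}(u_t')-\tilde f_{t-1}(u_t)\le-c_2\rho/2\quad\text{at every offer }t.\tag{14}$$
A further union bound gives, with probability $1-o(1)$, that $|\tilde f_t-f_0|\le CL\rho$ at all the points $u_i,u_i'$ for all $t\in[t_0,T]$.

*Step 4: $N$ accepted offers do not change the ranking.* Fix a policy with budget $N$. Let $D_t$ be the set of rounds $i\le t$ in which it plays $u_i'$. In such a round it observes $y_i'=f(u_i')+\varepsilon_i'$, with fresh noise, in place of $\tilde y_i=f(u_i)+\varepsilon_i$.

Let $\hat V_t$ be its actual design operator, so that $\hat V_t\succeq V_{t_0}$ for $t\ge t_0$. Subtracting the two normal equations gives
$$\hat V_t(\hat f_t-\tilde f_t)=\sum_{i\in D_t}\Big[\phi(u_i')\{y_i'-\tilde f_t(u_i')\}-\phi(u_i)\{\tilde y_i-\tilde f_t(u_i)\}\Big].\tag{15}$$
Put $\kappa=\sup_x\|\phi(x)\|_{V_{t_0}^{-1}}$, which is at most $C\sqrt L\rho$ by (11). Measure the right side of (15) in the $V_{t_0}^{-1}$ norm, and stop at the $N$th accepted offer.

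The part involving $\varepsilon_i,\varepsilon_i'$ is a martingale. By Doob's inequality its maximal norm is $O_P(\sqrt N\kappa)$. The part involving $f_0-\tilde f_t$ has norm at most $CN\kappa L\rho$. Therefore, simultaneously for all $t$ with $|D_t|\le N$,
$$\sup_{\mathcal X}|\hat f_t-\tilde f_t|\le O_P(\sqrt N\kappa^2+N\kappa^2L\rho)=\rho\,O_P(\sqrt NL\rho+NL^2\rho^2)=o_P(\rho).$$
Combine this with (14). With probability at least $1/2-o(1)$, accepting an offer is exploratory whenever at most $N$ offers were accepted before it. On this event the budget forces $|D_T|\le N$.

*Step 5: change of measure.* Let $\mathcal E$ be the event that $|D_T|\le N$ and there are at least $M/2$ offers. We have shown that $\mathbb P_{f_0}(\mathcal E)\ge1/2-o(1)$.

The event is determined by the contexts, the policy's randomization, all the $\tilde y_i$, and the rewards of the first $N$ accepted offers. For these observations, the Kullback–Leibler divergence between $f_0$ and $f_1$ is at most
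$$\frac{\eta^2}{2\sigma^2}\Big(T\int g^2d\mu+N\rho^2\Big)\le\frac1{100}.$$
Pinsker's inequality gives $\mathbb P_{f_1}(\mathcal E)\ge1/3$. On $\mathcal E$, by (13), the regret under $f_1$ is at least $(M/2-N)\eta\rho/3$. □

### 7.1 Proof of Theorem 4.1

By Lemma 7.1(b), $\lambda$, $\beta$ and $\Gamma$ are at most $L^C$.

*Upper bound.* Since $\rho_{T/\lambda}\le\sqrt\lambda\rho_T$, (7) gives $R_T(N)\le T\rho_TL^C$.

For $N\ge1$, put $w_t(x)=\|\phi(x)\|_{V_{t-1}^{-1}}$, and let $z_t$ maximize $\hat f_{t-1}+\beta w_t$ over $X_t$. Play $z_t$ if $w_t(z_t)^2>2\Gamma/N$, and play greedily otherwise. The determinant identity gives
$$\sum_tw_t(x_t)^2\le2\sum_t\log\{1+w_t(x_t)^2\}=2\log\det(V_T/\lambda)\le2\Gamma,$$
so this policy has budget $N$.

A greedy choice satisfies $w_t(x_t)\le w_t(z_t)$. On the event (6), each round therefore loses at most $2\beta w_t(z_t)$. Summing over both kinds of round gives regret at most $C\beta\sqrt\Gamma(\sqrt T+T/\sqrt N)$. Since $N\le T$, this is at most $L^CT/\sqrt N$.

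*A two-region environment.* Choose small cubes $A_0\subset A$ containing $0$ and $B_0\subset\mathcal X\setminus A$ containing $e_1$, with $|B_0|\le v$ and
$$\min_{A_0}k(\cdot,0)>\max_{B_0}k(\cdot,0).$$
Let $X_t$ contain a uniform point $u_t$ of $A$. If $u_t\in A_0$, add a uniform point of $B_0$ with probability $|B_0|/v$. Condition 4.2 holds.

Take $f=\pm\eta\phi(0)/\sqrt T$, with $\eta$ as above. Under any policy the two laws have divergence at most $1/50$. At each offer the two functions have opposite best actions, with gap at least $c/\sqrt T$. Hence $R_T(N)\ge c\sqrt T$ for all $N$.

*Lower bound.* For any $\mu$, (4) shows that the first requirement in (10) holds for a cube $B$ of side $L^{-4}$. For uniform $\mu$ on $\mathcal X$, this and (3) give
$$\max_x\rho_T(\mu,x)^2\le4L^{4m}d_T/T.$$
Put $\rho=\min\{\rho_T/2,(NL^3)^{-1/2}\}$. If $\rho^2<L^{4m+3}d_T/T$, the bound $c\sqrt T$ suffices.

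Otherwise, mix the uniform law with a law that nearly attains $\rho_T$. By continuity, some mixture $\mu\in\mathcal M_v$ has $\max_x\rho_T(\mu,x)=\rho$. All of (10) holds, and Lemma 7.4 gives $R_T(N)\ge cT\rho L^{-4m-3}$. □

### 7.2 Proof of Corollary 4.1

**Lemma 7.5.** *Let $G$ be holomorphic with $|G|\le1$ in the strip $|\operatorname{Im}z|<a$, where $0<a<\infty$. If $|G|\le\eta<1$ on a closed set $E\subset[0,1]$ with $|E|\ge v$, then $|G(1)|\le\eta^{\theta(a,v)}$.*

*Proof.* We adapt Remez's compression argument to Green potentials. For the facts used, see Saff and Totik (1997, Section II.5).

At real points, the Green function of the strip is $\log\coth\{\pi|x-y|/(4a)\}$, which decreases in $|x-y|$. The harmonic measure $h$ of $[0,v]$ is the Green potential of a positive measure $\nu$ on $[0,v]$, and it equals one there.

For $y\in[0,v]$, put $\tau(y)=\min\{x\in E:|E\cap[0,x]|\ge y\}$. Then $|\tau(y)-\tau(y')|\ge|y-y'|$ and $y\le\tau(y)\le1$. Let $h'$ be the Green potential of the image of $\nu$ under $\tau$. It follows that $h'\le1$ on the range of $\tau$, and $h'(1)\ge h(1)=\theta(a,v)$. Lower semicontinuity and the maximum principle for Green potentials give $h'\le1$ everywhere.

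Off the support of the image measure, $\log|G|+h'\log(1/\eta)$ is subharmonic. Its upper limits are nonpositive on that support, on the edges of the strip, and at infinity. Hence it is nonpositive, which proves the claim. If $1$ lies in the support, the claim is immediate. □

To obtain (1), map the upper half of the strip to the upper half-plane by $w=e^{\pi z/a}$. A primitive of $\{w(w-1)(w-e^{\pi v/a})\}^{-1/2}$ maps this half-plane to a rectangle. The slit and the edge of the strip go to opposite sides. By symmetry, $h$ has zero normal derivative on the other two sides, so it is affine on the rectangle. Substituting $w=e^{\pi x/a}$ gives (1).

Formula (1) shows that $\theta$ is continuous and lies in $(0,1)$. As $a\to\infty$, $\pi J(x)/(2a)$ increases to $\{x(x-v)\}^{-1/2}$. This limit is integrable on $(v,1)$ but not on $(1,\infty)$, so $\theta(a,v)\to1$.

*Upper bound on $\rho_n$.* Let $\|g\|^2+n\int g^2d\mu\le1$ with $\mu\in\mathcal M_v$. The set
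$$E=\{u\in\mathcal X:|g(u)|\le n^{-1/2}\log n\}$$
has volume at least $v_n=v(1-\log^{-2}n)$.

Fix $x\in\mathcal X$. If a segment from $x$ to the boundary has length $l$, then along it $\int_0^l\mathbf 1_E\,r^{m-1}dr\le l^{m-1}\int_0^l\mathbf 1_E\,dr$. Integrating over directions shows that $E$ fills a fraction at least $v_n/m$ of some such segment. Its length is at most $\sqrt m$.

Rescale this segment to $[0,1]$, with $x$ at $1$. Lemmas 7.1(b) and 7.5 give, for every finite $a'\in(0,a)$,
$$\rho_n\le n^{-\theta(a'/\sqrt m,\,v/m)/2+o(1)}.\tag{16}$$
This bound holds for every kernel with $a>0$.

*Lower bound on $\rho_n$.* Take $a'>a$. Let $\Phi$ map $\{|\operatorname{Im}z|<a'\}\setminus[0,v]$ conformally onto an annulus $1<|w|<Q$, taking the slit to the unit circle, with $\Phi(1)>0$. Then $\Phi(\bar z)=\overline{\Phi(z)}$ and $\Phi(1)=Q^{1-\theta(a',v)}$.

The values of $\Phi$ on the two sides of the slit are reciprocal. Hence, for each integer $q\ge1$,
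$$G_q=Q^{-q}(\Phi^q+\Phi^{-q})$$
extends holomorphically across the slit. It is bounded by $2$ in the strip and by $2Q^{-q}$ on $[0,v]$, and $G_q(1)\ge Q^{-q\theta(a',v)}$.

Put $g(x)=e^{-|x|^2}G_q(x^{(1)})$, where $x^{(1)}$ is the first coordinate. Shifting the contour gives $|\hat g(\omega)|\le C'e^{-a''|\omega|}$ for $a<a''<a'$, with $C'$ independent of $q$. The hypothesis on $S$ then bounds $\|g\|$ uniformly in $q$.

Take $\mu$ uniform on $A$, $x=e_1$ and $q=\lceil\log n/(2\log Q)\rceil$. This gives $\rho_n\ge c'n^{-\theta(a',v)/2}$. Let $a'\to a$ here and in (16), and apply Theorem 4.1. □

### 7.3 Proofs of Corollaries 4.2 and 4.3

For the squared exponential kernel, expanding $e^{\langle x,x'\rangle/s^2}$ shows that
$$g(x)=e^{-|x|^2/(2s^2)}\sum_{j\in\mathbb N_0^m}\frac{c_jx^j}{s^{|j|}\sqrt{j!}},\qquad\|g\|^2=\sum_jc_j^2.$$
If $\|g\|\le1$, the terms of total degree above $q$ contribute at most $C^q/\sqrt{q!}$ on $\mathcal X$. This is at most $n^{-1/2}$ for some $q\sim\log n/\log\log n$.

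Let $P_q$ be the Chebyshev polynomial of degree $q$. Remez's inequality states that, if $p$ has degree at most $q$ and $E\subset[0,1]$ has measure at least $u$, then
$$\sup_{[0,1]}|p|\le P_q(2/u-1)\sup_E|p|.$$
Also, $\chi(u)^q/2\le P_q(2/u-1)\le\chi(u)^q$. Apply the inequality to the polynomial part of $g$ on the segment used for (16). This gives
$$\rho_n\le Cn^{-1/2}(\log n)\,\chi(v_n/m)^q.$$

Conversely, $g(x)=e^{-|x|^2/(2s^2)}P_q(2x^{(1)}/v-1)$ is bounded by one on $A$. It satisfies $g(e_1)\ge c\chi(v)^q$ and $\|g\|\le C^q\sqrt{q!}$. The largest $q$ with $C^q\sqrt{q!}\le\sqrt n$ again satisfies $q\sim\log n/\log\log n$, and it gives $\rho_n\ge cn^{-1/2}\chi(v)^q$. Theorem 4.1 now proves Corollary 4.2.

For Corollary 4.3, on the event (6) round $t$ incurs regret only if some gap lies in $(0,2\delta_{t-1}]$. The loss is then at most $2\delta_{t-1}$. Hence
$$\mathrm{Reg}(T)\le4+4C_0\sum_{t<T}\delta_t^2.$$
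The bound follows from $\rho_t^2\le T\rho_T^2/t$. The last assertion follows from (16) with $a'\to\infty$. □

### 7.4 Proof of Theorem 4.2

*Part 1.* If $\mathcal I=\infty$ and $\lambda=d_TL$, then $T/\lambda\to\infty$. So (7) and Lemma 7.2 give regret $o(T)$.

Suppose $\mathcal I<\infty$. We first construct a bump function in $\mathcal H$, following Ingham. Put $w(r)=\log(1/S(\sqrt m\,r))$ and $r_j=\inf\{r\ge1:w(r)\ge j\}$. Then $\sum_j1/r_j<\infty$.

Convolve the uniform densities on $[-e/r_j,e/r_j]$ over $j\ge j_0$. The result is symmetric and unimodal, and its support is arbitrarily short when $j_0$ is large. Each $j$ with $r_j\le|\xi|$ contributes a factor of modulus at most $1/e$ to its Fourier transform at $\xi$. The transform is therefore $O(e^{-w(|\xi|)})$.

The $m$-fold tensor product has transform $O(S(|\omega|))$, so it belongs to $\mathcal H$. Translating it, we obtain $\psi\in\mathcal H$ that vanishes on $A$ and is positive near $e_1$.

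Use the two-region environment, with $B_0$ small enough that $\psi$ is bounded away from zero on it. Make offers only after time $T/2$. Let
$$f=c\{\phi(0)+C\psi\},$$
with constants chosen so that $\|f\|\le1$ and $\min_{B_0}f>\max_{A_0}f$. Observations from $A$ are the same as under $c\phi(0)$. We claim that the estimate (8) based on these observations satisfies
$$\sup_{T/2\le t\le T}\ \sup_{\mathcal X}|\tilde f_t-c\phi(0)|\to0\quad\text{in probability}.\tag{17}$$
Given (17), with probability tending to one Algorithm 1 accepts no offer, and its regret is linear.

To prove (17), let $\mu$ be uniform on $A$. Let $\Pi$ be the projection onto the closed span of $\phi(A)$, which is the orthogonal complement of $\ker\Sigma_\mu$. Since $\{\Pi\phi(x):x\in\mathcal X\}$ is compact,
$$\sup_x\|\Pi\phi(x)\|_{(I+n\Sigma_\mu)^{-1}}\to0\quad\text{as }n\to\infty.$$
Take $n=T/(2\lambda L)$ and work on the event (5). The bias $c\lambda V_t^{-1}\phi(0)$ tends to zero in $\mathcal H$. Since $\zeta_t=\Pi\zeta_t$, (9) shows that the largest conditional variance of $\zeta_t(x)$ also tends to zero.

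By (9), Hölder continuity, and the monotonicity of $t\mapsto\|\phi(x)\|^2_{V_t^{-1}}\in[0,1]$, the index set $\{(t,x)\}$ has covering numbers at most $Cu^{-m/b-2}$ at scale $u$ in the canonical metric of $\zeta$. Dudley's entropy bound now proves (17).

*Parts 2 and 3.* The "if" statements follow from Theorem 4.1 and (16).

For the converses, suppose $a<\infty$, and choose $r\to\infty$ along a sequence with $\log(1/S(r))/(2r)\to a$. Put $R=r-m$ and $q=\lfloor(1-v)R/e\rfloor$. With $\operatorname{sinc}u=\sin u/u$, define
$$g(x)=\operatorname{sinc}^q\!\Big(\frac{R(x^{(1)}-1)}q\Big)\prod_{i\ge2}\operatorname{sinc}x^{(i)}.$$
Its spectrum lies in the ball of radius $r$ and its $L^2$ norm is bounded, so $\|g\|^2\le C/S(r)$. Also, $g(e_1)=1$ and $|g|\le e^{-q}$ on $A$.

For $T=\lfloor e^{2q}/S(r)\rfloor$ we obtain $\rho_T^2\ge cS(r)$. Thus, along a sequence of horizons,
$$\rho_T\ge T^{-\vartheta/2-o(1)},\qquad\vartheta=\frac{a}{a+(1-v)/e}<1.$$
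If $0<a<\infty$, Theorem 4.1 now rules out regret $T^{1/2+o(1)}$.

If $a=0$ and $\mathcal I<\infty$, part 1 applies. If $a=0$ and $\mathcal I=\infty$, apply Lemma 7.4 along this sequence. Take $N=0$, a law $\mu$ with $\rho\ge\rho_T/2=T^{-o(1)}$, and a cube of side $c(\rho/L^2)^{1/b}$. Lemma 7.1(a) verifies (10), and we get $R_T(0)\ge T^{1-o(1)}$ along the sequence.

*Part 4.* Choose $c_0\in(0,1]$ with $S(2c_0\sqrt m)>0$, and put
$$g(x)=P_q\Big(\frac{2q}{c_0v}\sin\frac{c_0x^{(1)}}q-1\Big)\prod_{i\le m}\operatorname{sinc}(c_0x^{(i)}).$$
Its spectrum lies in the ball of radius $2c_0\sqrt m$, so $\|g\|\le(Cq)^q$. We have $|g|\le1$ on $A$, and $g(e_1)\ge e^{cq}$ for large $q$.

Take the largest $q$ with $(Cq)^q\le\sqrt T$. This gives $\rho_T\ge T^{-1/2}\exp(c\log T/\log\log T)$. Theorem 4.1 completes the proof. □

### 7.5 Proof of Theorem 5.1

The width bound follows from (3), (5), Lemma 7.1(b) and $\rho_{T/\lambda}\le\sqrt\lambda\rho_T$.

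For the converse, choose $\mu\in\mathcal M_v$, $x_0$ and $g$ with $\|g\|^2+T\int g^2d\mu\le1$ and $g(x_0)\ge\rho_T/2$. Let each $X_t$ consist of one draw from $\mu$, and let $\eta=\min\{\sigma/10,1/2\}$. By Pinsker's inequality, the laws under $f=0$ and $f=\eta g$ are within $1/20$ in total variation. Under $f=0$, a valid interval therefore contains both $0$ and $\eta g(x_0)$ with probability at least $1-2\alpha-1/20\ge2/5$. □
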